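# A DICHOTOMY FOR RANK-ONE NON-NEGATIVE MATRIX FACTORIZATION WITH A FEATURE MAP

Claude

*Autonomous unpublished manuscript*

ABSTRACT. By the Perron–Frobenius theorem, rank-one non-negative factorization of a positive matrix has a unique optimal product and no spurious local minima. We ask which feature maps $C$ preserve this behavior in the model $V\approx CWH$. For unweighted data with at least three columns, we prove that they are exactly those whose columns generate a cone closed under element-wise maxima. We extend the characterization to positive weights under a rank condition, which holds whenever $V$ has more columns than rows. The same criterion governs the complexity of the unweighted problem. If it holds, the problem is solvable in polynomial time. For each fixed feature map that violates it, the problem is NP-hard on block diagonal copies of that map, even approximately.

## 1. INTRODUCTION

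Non-negative matrix factorization (NMF) replaces a non-negative $m\times n$ data matrix $V$ by a product $WH$ of non-negative factors with a small inner dimension $k$. In the *factorizable feature matrix NMF* (FFNMF) of Oliver and Vasylkevych [15], the model is

$$V\approx CWH, \tag{1}$$

where the non-negative *feature map* $C$ is prescribed and the squared errors are weighted by a matrix $M$. They give a descent algorithm whose limits are stationary points. They report good results at very low rank, but have no guarantee of optimality.

For classical NMF, such a guarantee is available when $k=1$. If $V$ is positive, the Perron–Frobenius theorem implies that every non-zero stationary point yields the same, optimal, product; see, e.g., [12]. Already $k=2$ is strongly NP-hard [19]. It is therefore natural to ask *for which feature maps and weights the rank-one problem remains easy*. We show that the answer depends on a lattice property of the cone generated by the columns of $C$: together with any two vectors, it must contain their element-wise maximum.

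Several other modifications are known to make the rank-one problem hard. Gillis and Glineur proved NP-hardness for data of mixed sign [9] and for arbitrary weights [10]. Weights of rank one can be scaled away, whereas examples of weights that create several local minima appear in [10, 16, 18]. Local minima of non-negative recovery problems are studied in [7, 21]. Closest to our setting, Barbarino, Gillis, and Sossa [2] show that computing singular values relative to a pair of cones is NP-hard in general. They identify some tractable cases and leave approximation open. We are not aware of a characterization of the cones, or even of the weights, that behave well for all positive data.

The lattice property has its own history. Its description by sign patterns of inequalities goes back to Cottle and Veinott [6], and it is a source of tractability in constraint satisfaction [13]. Its sufficiency for our problem rests on the square root argument which S. Zhang [22] and Kim and Kojima [14] use to prove exactness of convex relaxations. The main work here lies in the converse statements.

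We have two results. Theorem 10 shows that uniqueness, optimality of non-zero stationary points, and optimality of local minima are equivalent properties of a pair $(C,M)$, and characterizes these pairs under a rank condition. Theorems 11 and 13 give a complexity dichotomy in the spirit of Schaefer [17]: *every* feature map outside the class is by itself a source of NP-hardness. As a consequence, the norm of the optimal rank-one product is NP-hard to approximate within any constant factor, even for unit weights and zero-one feature maps.

Section 2 fixes notation and formulates the criterion. Section 3 collects results on best approximation, which Section 4 uses to prove the characterization. Section 5 treats complexity, and a brief discussion closes the paper.

## 2. A CRITERION FOR THE FEATURE MAP

Inequalities, maxima, quotients, the product $\odot$, and the square $z^2$ of a vector are understood element-wise. An array is *positive* if all its elements are. We write $A_j$ for the $j$th column of a matrix $A$, $\Sigma(A)$ for the sum of its elements, $e_i$ for the coordinate vectors, and $\mathbb 1$ for an array of ones. The Euclidean and Frobenius norms are denoted $\|\cdot\|$.

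Throughout, $M$ is a positive $m\times n$ matrix and $C$ is a non-negative $m\times l$ matrix. We assume that $C$ has no zero rows or columns, since these can be deleted. Set

$$K=C\,\mathbb R^l_+,\qquad L=C\,\mathbb R^l,\qquad \mathcal X=\{uh^T: u\in K,\ h\in\mathbb R^n_+\}.$$

Thus $\mathcal X$ is the closed set of matrices of rank at most one with columns in $K$. With $\langle A,B\rangle_M=\Sigma(M\odot A\odot B)$, the rank-one FFNMF problem is to minimize

$$F(w,h)=\tfrac12\|V-Cwh^T\|_M^2 \tag{2}$$

over $w,h\ge0$. A point of $\mathcal X$ nearest to $V$ in this norm is a *best approximation* of $V$.

Let $u=Cw$, $X=uh^T$, and $R=V-X$. The pair $(w,h)$ is *stationary* if it satisfies the first order optimality conditions

$$\langle R,(u'-u)h^T\rangle_M\le0,\qquad \langle R,u(h'-h)^T\rangle_M\le0 \tag{3}$$

for all $u'\in K$ and $h'\ge0$. This is the notion used in [15].

**Definition 1.** *The cone $K$ is max-closed if $\max(u,v)\in K$ for all $u,v\in K$. The weights are separable on $L$ if the quadratic forms $q_j(u)=M_j^Tu^2$, $j=1,\dots,n$, are proportional to each other on $L$.*

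Weights of rank one are separable, and there are no others when $L=\mathbb R^m$. We shall compare four properties of the pair $(C,M)$.

- **(a)** Every positive $V$ has a unique best approximation.
- **(b)** For every positive $V$, every stationary point with $Cwh^T\ne0$ is a global minimizer of $F$.
- **(c)** For every positive $V$, every local minimizer of $F$ is global.
- **(d)** The cone $K$ is max-closed and the weights are separable on $L$.

For positive $V$, conditions (3) show that the only stationary point with $X=0$ is the origin. It is not a local minimizer, because $F(\varepsilon\mathbb 1,\varepsilon\mathbb 1)<F(0,0)$ for small $\varepsilon>0$. Hence best approximations are non-zero, and (b) implies (c).

The cones of non-negative increasing sequences and of non-negative convex sequences are max-closed. In contrast, the feature map

$$C=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix}, \tag{4}$$

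which reports two quantities together with their total, violates the criterion.

## 3. BEST APPROXIMATION OF POSITIVE MATRICES

For fixed $u=Cw\ne0$ and $V\geq 0$, the unique optimal $h$ is given by $h_j=(M_j\odot V_j)^Tu/q_j(u)$, and

$$2\min_{h\ge0}F(w,h)=\|V\|_M^2-\sum_j\frac{\big((M_j\odot V_j)^Tu\big)^2}{q_j(u)} . \tag{5}$$

**Proposition 2.** *Property* (d) *implies* (a).

*Proof.* By separability, the sum in (5) equals $u^TSu/q_1(u)$ for a symmetric matrix $S$ with positive elements. Let $u,v\in K$ maximize this quotient, with $q_1(u)=q_1(v)=1$. Put $Z=\frac12(uu^T+vv^T)$ and $s_i=\sqrt{Z_{ii}}$, so that $Z\le ss^T$ and $q_1(s)=1$.

For $s_j>0$, the vector $Z_j/s_j$ belongs to $K$, is bounded above by $s$, and agrees with $s$ in position $j$. Therefore $s$ is the maximum of these vectors, and $s\in K$. Optimality of $u$ and $v$ gives $s^TSs\le\Sigma(S\odot Z)$. As $S$ is positive, this forces $Z=ss^T$, whence $u=v$. □

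In the rest of this section, distances refer to $\|\cdot\|_M$. We use the elementary fact that a best approximation $X$ of $V$ is the unique best approximation of $X+t(V-X)$ for $0\le t<1$. The second half of the next proof is a classical fixed point argument from the theory of Chebyshev sets; see [20] and [8, Theorem 4.8].

**Proposition 3.** *Property* (a) *implies* (b).

*Proof.* Let $V$ be positive and let $X=uh^T\ne0$ satisfy (3). Rescale so that $\Sigma(u)=1$. Every non-zero $X'\in\mathcal X$ equals $u'h'^T$ with $u'=X'\mathbb 1/\Sigma(X')$ and $h'=X'^T\mathbb 1$. These factors are Lipschitz functions of $X'$ near $X$. Hence (3) gives

$$\langle R,X'-X\rangle_M\le\langle R,(u'-u)(h'-h)^T\rangle_M\le c\,\|X'-X\|_M^2$$

near $X$. By the Cauchy–Schwarz inequality, the outer bound holds on all of $\mathcal X$ after increasing $c$. Thus $X$ is a best approximation of $V_t=X+tR$ for $0\le t\le1/(2c)$.

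Let $\tau>0$ be the largest $t\le1$ for which $X$ is a best approximation of $V_t$, and suppose $\tau<1$. Then $R\neq 0$, and $V_\tau$ is positive and lies outside $\mathcal X$. Take a closed ball of positive matrices about $V_\tau$, of radius $0<\rho\le(1-\tau)\|R\|_M$. On this ball the best approximation $\xi(Y)$ is unique, hence continuous. By Brouwer's theorem, there is a $Y$ with

$$Y=V_\tau+\rho\,\frac{V_\tau-\xi(Y)}{\|V_\tau-\xi(Y)\|_M}.$$

Since $V_\tau$ lies between $\xi(Y)$ and $Y$, we have $\xi(Y)=\xi(V_\tau)=X$. Then $Y=V_t$ with $\tau<t\le1$, a contradiction. □

Non-uniqueness need not produce spurious local minima, as unconstrained low rank approximation shows. Here it does, owing to the following consequence of non-negativity.

**Lemma 4.** *If $A+B\cos\theta+D\sin\theta\in\mathcal X$ for all real $\theta$, then $A\in\mathcal X$.*

*Proof.* Averaging over $\theta$ shows that the columns of $A$ lie in $K$. It remains to check that its $2\times2$ minors vanish. The elements of any $2\times2$ submatrix of the given family are positive semi-definite quadratic forms in $(\cos\frac\theta2,\sin\frac\theta2)$, and they satisfy

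$$x_{11}x_{22}=x_{12}x_{21}.$$

If both sides vanish identically, so does one factor on each side, and the averages satisfy the same identity. Otherwise, each form equals $\lambda\bar\lambda$ for a non-zero complex linear form $\lambda$. By unique factorization, $x_{11}$ is proportional to $x_{12}$ or to $x_{21}$. If, say, $x_{11}=c\,x_{12}$, then $x_{21}=c\,x_{22}$, and the identity again passes to the averages. □

We combine this with the two-piece property of Banchoff [1] and Kuiper's device of passing to top sets [5].

**Proposition 5.** *Property* (c) *implies* (a).

*Proof.* We first show that $\mathcal X\cap B$ is connected for every closed ball $B$ with positive center $V$, counting the empty set as connected. Otherwise, it is covered by two bounded open sets $O_1,O_2$ with disjoint closures, each of which meets it. On the compact set $\mathcal X\cap\partial O_i$, the distance to $V$ exceeds the radius of $B$. Hence, for all $V'$ near $V$, the distance to $V'$ attains its minimum over $\mathcal X\cap\overline O_i$ inside $O_i$.

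Both minima yield local minimizers of the cost for $V'$, which are global by (c). Thus every $V'$ near $V$ has two best approximations. This is false when $V'$ is obtained by moving $V$ toward one of its best approximations.

Now let $E$ be the set of best approximations of a positive $V$, at distance $\rho$. Then

$$E\cap\{\phi\ge0\}\ \text{ is connected for every affine function }\phi . \tag{6}$$

Indeed, this set is the decreasing intersection, as $\varepsilon\downarrow0$, of the compact sets

$$\{X\in\mathcal X:\ \|X-V\|_M^2-\rho^2\le\varepsilon\,\phi(X)\}.$$

For small $\varepsilon$, each is empty or is cut out by a ball with positive center, and so is connected. Property (6) is inherited by the set of maximizers on $E$ of a linear function $\psi$. To see this, apply the same reasoning to the sets $E\cap\{\max_E\psi-\psi\le\varepsilon\phi\}$.

Suppose that $E$ has more than one point. Whenever a linear function which is non-constant on $E$ has several maximizers, replace $E$ by the set of these maximizers. The affine dimension drops, so the process terminates. At that stage $E$ still satisfies (6) and has more than one point, and every proper exposed face of $\operatorname{conv}E$ is a single point of $E$. Thus the relative boundary of $\operatorname{conv}E$ lies in $E$.

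Let $\mathcal S\supset E$ be the intersection of the affine hull of $E$ with the sphere of radius $\rho$ about $V$. Within this affine hull, each ray from a relative interior point of $\operatorname{conv}E$ meets $E$, and meets $\mathcal S$ only once. Hence $E=\mathcal S$. Being connected, this sphere contains a circle. By Lemma 4, the center of the circle belongs to $\mathcal X$. But its distance from $V$ is less than $\rho$, a contradiction. □

## 4. NECESSITY OF THE CRITERION

We have shown that (a), (b), and (c) are equivalent, and now derive (d) from (b). For a diagonal matrix $D$ with positive diagonal, the substitution

$$(C,M,V)\mapsto(DC,D^{-2}M,DV)$$

preserves $F$, the ranks of $C$ and $M$, and all four properties. We may therefore move any chosen positive vector of $K$ to $\mathbb 1$. This applies in particular to vectors in the relative interior of $K$. After such a normalization, we write $\mu^{(j)}=M_j/\Sigma(M_j)$.

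**Lemma 6.** *Assume* (b) *and $\mathbb 1\in K$. Given vectors $y^{(1)},\dots,y^{(n)}\ge0$, set*

$$\gamma_j=\Sigma(y^{(j)}),\qquad r^{(j)}=y^{(j)}-\gamma_j\mu^{(j)},$$

*and suppose that $\sum_jv^Tr^{(j)}\le0$ for all $v\in K$. If $\mathbb 1\pm\varepsilon z\in K$ for small $\varepsilon>0$, then for all real $\theta_1,\dots,\theta_n$,*

$$2\sum_j\theta_j\,z^Tr^{(j)}\le\sum_j\gamma_j\,(\mu^{(j)})^T(z+\theta_j\mathbb 1)^2 . \tag{7}$$

*Proof.* Adding $\delta\mu^{(j)}$ to $y^{(j)}$ leaves $r^{(j)}$ unchanged. Letting $\delta\downarrow0$ at the end, we may thus assume that all $y^{(j)}$ are positive. Define

$$h_j=\sqrt{\gamma_j/\Sigma(M_j)},\qquad V_j=y^{(j)}/(h_jM_j),\qquad X=\mathbb 1h^T.$$

Then $V$ is positive, $h_jM_j\odot R_j=r^{(j)}$, and $\Sigma(r^{(j)})=0$. So (3) holds, and $X$ is a best approximation by (b).

Testing the hypothesis with $v=\mathbb 1\pm\varepsilon z$ gives $\sum_jz^Tr^{(j)}=0$. Let $X_\varepsilon\in\mathcal X$ have the columns $h_j(1+\varepsilon\theta_j)(\mathbb 1+\varepsilon z)$. By optimality of $X$,

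$$2\varepsilon^2\sum_j\theta_j\,z^Tr^{(j)}=2\langle R,X_\varepsilon-X\rangle_M\le\|X_\varepsilon-X\|_M^2 .$$

Divide by $\varepsilon^2$ and let $\varepsilon\to0$. □

The first application shows that linear dependence among the rows of $C$ can only come from proportional rows.

**Proposition 7.** *Assume* (b)*, and let $\operatorname{rank}C<n$ or $\operatorname{rank}M<n$. Then $L$ has a basis of non-negative vectors with disjoint supports.*

*Proof.* Normalize so that $\mathbb 1$ lies in the relative interior of $K$. Then every $z\in L$ is admissible in Lemma 6. Since $\operatorname{rank}(C^TM)<n$, there is a $\lambda\ne0$ with $\sum_j\lambda_j\mu^{(j)}\perp L$. Testing with $\mathbb 1$ gives $\Sigma(\lambda)=0$, so we may assume that the positive and negative parts $\lambda^\pm$ both have sum one. The positive probability vectors

$$\mu^\pm=\sum_j\lambda_j^\pm\mu^{(j)},\qquad \mu=\tfrac12(\mu^++\mu^-)$$

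then define the same functional on $L$.

Fix an index $i$ and a vector $y\ge0$ with $y-\mu\perp L$. Note that $\Sigma(y)=1$, and put $s=y_i$. We choose

$$y^{(j)}=\lambda_j^+\,se_i+\lambda_j^-\,(y-se_i),$$

so that $\sum_jr^{(j)}=y-s\mu^+-(1-s)\mu^-\perp L$. Taking $\theta_j=\theta$ where $\lambda_j>0$ and $\theta_j=0$ elsewhere, we obtain from (7)

$$2\theta s\,(z_i-\mu^Tz)\le s\,(\mu^+)^T(z+\theta\mathbb 1)^2+(1-s)\,(\mu^-)^Tz^2 .$$

Replacing $\lambda$ by $-\lambda$ interchanges $\mu^+$ and $\mu^-$. The average of the two inequalities is

$$2\theta s\,(z_i-2\mu^Tz)-s\theta^2\le\mu^Tz^2 .$$

Maximizing over $\theta$ yields $s\,(z_i-2\mu^Tz)^2\le\mu^Tz^2$. The reflection $z\mapsto z-2(\mu^Tz)\mathbb 1$ maps $L$ onto itself and preserves $\mu^Tz^2$. Hence

$$y_i\,z_i^2\le\mu^Tz^2\qquad\text{for all }z\in L. \tag{8}$$

Let $d=\dim L$, let $\phi^{(1)},\dots,\phi^{(d)}$ be a basis of $L$ which is orthonormal for the form $\mu^Tz^2$, and set $\ell_i=\sum_p(\phi^{(p)}_i)^2>0$. Then $\sum_i\mu_i\ell_i=d$. Inserting $z=\sum_p\phi_i^{(p)}\phi^{(p)}$ into (8) gives $y_i\le1/\ell_i$. By linear programming duality,

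$$\min\{\mu^Ta:\ a\in L,\ a\ge e_i\}=\max\{y_i:\ y\ge0,\ y-\mu\perp L\}\le1/\ell_i .$$

Let $a^{(i)}$ attain this minimum, and let $T$ be the $m\times m$ matrix with columns

$$T_i=\frac{\mu\odot a^{(i)}}{\mu^Ta^{(i)}} .$$

It is column stochastic, its range lies in $\mu\odot L$, and $\operatorname{tr}T\ge\sum_i\mu_i\ell_i=d$. It has at most $d$ non-zero eigenvalues, each of modulus at most one. Therefore $1$ is an eigenvalue of multiplicity $d$.

For a stochastic matrix, this multiplicity is the number of closed communicating classes. Their stationary distributions are $d$ non-negative vectors with disjoint supports in the range of $T$. Dividing them by $\mu$ gives the required basis. □

**Proposition 8.** *Assume* (b) *and $L=\mathbb R^m$. Then $M$ has rank one.*

*Proof.* Normalize so that $\mathbb 1$ is interior to $K$. If the claim fails, then after relabeling columns there is an index $i$ with $a=\mu^{(1)}_i<b=\mu^{(2)}_i$. Take

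$$y^{(1)}=b\,e_i,\qquad y^{(2)}=(1-a)\mu^{(2)}-b\,(e_i-\mu^{(1)}),$$

and let the remaining $y^{(j)}$ vanish. The $i$th element of $y^{(2)}$ is zero, and the others are positive. Moreover, $\gamma_1=b$, $\gamma_2=1-a$, and $r^{(1)}=-r^{(2)}=b\,(e_i-\mu^{(1)})$. With $z=e_i$, $\theta_1=1-2a$, and $\theta_2=-2b$, inequality (7) reads

$$2b(1-a)(1-2a+2b)\le2b(1-a).$$

This contradicts $a<b$. □

**Proposition 9.** *Assume* (b)*, $L=\mathbb R^m$, and $n\ge3$. Then every inward facet normal of $K$ has at most one negative element, and $K$ is max-closed.*

*Proof.* Suppose that $\nu^Tu\ge0$ defines a facet and that $\nu_1,\nu_2<0$. This facet lies in no coordinate hyperplane, so its relative interior consists of positive vectors. Normalize one of them to $\mathbb 1$. Then $\nu^T\mathbb 1=0$, and by Proposition 8 all $\mu^{(j)}$ equal a single vector $\mu$.

Choose $t>0$ with $y=\mu-t\nu\ge0$. Let $y^{(1)},y^{(2)},y^{(3)}$ be the parts of $y$ supported on $\{1\}$, $\{2\}$, and $\{3,\dots,m\}$, and let the other $y^{(j)}$ vanish. Then $\sum_j\gamma_j=1$ and $\sum_jr^{(j)}=-t\nu$, so Lemma 6 applies.

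Take $x\ne0$ supported on $\{1,2\}$ with $\nu^Tx=0$, and put $z=x-(\mu^Tx)\mathbb 1$. This vector is parallel to the facet and satisfies $\mu^Tz=0$. It takes constant values $\theta_1,\theta_2,\theta_3$ on the three index sets, so that $z^Tr^{(j)}=\gamma_j\theta_j$. Thus (7) reduces to

$$y^Tz^2=\sum_j\gamma_j\theta_j^2\le\mu^Tz^2,$$

that is, to $\nu^Tz^2\ge0$. But $\nu^Tz^2=\nu_1x_1^2+\nu_2x_2^2<0$. This proves the first assertion.

Finally, let $\nu$ be non-negative except possibly in position $i$, and let $u,v$ lie in its half-space, with $u_i\ge v_i$, say. Then $\nu^T\max(u,v)\ge\nu^Tu\ge0$. Hence $K$ is an intersection of max-closed half-spaces. □

We can now state the characterization.

**Theorem 10.** *For every pair $(C,M)$, properties* (a)*,* (b)*, and* (c) *are equivalent, and they follow from* (d)*. All four are equivalent provided that $n\ge3$ and at least one of the conditions*

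$$\operatorname{rank}C<n,\qquad\operatorname{rank}M<n,\qquad\operatorname{rank}C=m \tag{9}$$

*holds. In particular, for $M=\mathbb 1$ and $n\ge3$, each of* (a)*,* (b)*, and* (c) *holds if and only if $K$ is max-closed.*

*Proof.* It remains to deduce (d) from (b). If $\operatorname{rank}C=m$, apply Propositions 8 and 9. Otherwise, normalize so that $\mathbb 1\in K$. By Proposition 7, $L$ consists of the vectors which are constant on the blocks of some partition of the rows.

Keep one row of $C$ from each block, and add up the rows of $M$ within each block. The cost of the reduced problem equals the original cost for data whose rows agree within blocks. Hence the reduced pair satisfies (b). Its feature map has full row rank, so it satisfies (d). Repeating coordinates commutes with maxima and identifies the forms $q_j$ of the two problems. Thus the original pair satisfies (d), too. □

Two special cases are worth recording. For $C=I$, Proposition 8 shows that weighted rank-one NMF is free of spurious local minima for all positive data if and only if $M$ has rank one. This holds for all $m$ and $n$.

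For invertible $C$, Theorem 10 and the proof of Proposition 9 show that $K$ is max-closed exactly when each row of $C^{-1}$ has at most one negative element. For example, let $0<\rho<1$. The one-sided exponential filter, with $C_{ij}=\rho^{i-j}$ for $i\ge j$ and zero otherwise, passes this test. The two-sided filter $C_{ij}=\rho^{|i-j|}$ fails it for every $m\ge3$.

## 5. COMPLEXITY OF THE UNWEIGHTED PROBLEM

In this section, $M=\mathbb 1$ and the inputs are rational. By (5),

$$\min F=\tfrac12\big(\|V\|^2-\sigma(C,V)^2\big),\qquad \sigma(C,V)=\max_{u\in K,\ \|u\|=1}\|V^Tu\| . \tag{10}$$

The number $\sigma$ is the norm of any best approximation.

**Theorem 11.** *Given $V\ge0$, $0<\varepsilon<1$, and a feature map $C$ with max-closed cone, one can compute $w,h\ge0$ with $F(w,h)\le\min F+\varepsilon\|V\|^2$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Let $Q=\lceil9m/\varepsilon\rceil$. Maximize $\Sigma(VV^T\odot Z)$ over symmetric matrices $Z=CY$ subject to $Y\ge0$, $Z\le\mathbb 1$, $\operatorname{tr}Z=1$, and

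$$\phi_{ij}(t)\equiv t^2Z_{ii}-2t(1-t)Z_{ij}+(1-t)^2Z_{jj}\ge0$$

for all $i,j$ and $t\in\{0,1/Q,\dots,1\}$. For $Z\geq 0$, each $\phi_{ij}$ is convex, so a violated constraint can be found by binary search. The ellipsoid method therefore solves this linear program in the stated time [11, Theorem 6.4.9]. Its value is at least $\sigma^2$, since $uu^T$ is feasible for every unit vector $u\in K$.

Let $Z$ be optimal. As $\phi_{ij}''\le8$, linear interpolation gives $\phi_{ij}\ge-Q^{-2}$ on $[0,1]$. Choose rational $s_i$ with $2/Q\le s_i-\sqrt{Z_{ii}}\le3/Q$. Then

$$t^2s_i^2-2t(1-t)Z_{ij}+(1-t)^2s_j^2\ge0\qquad\text{on }[0,1].$$

Taking $t=s_j/(s_i+s_j)$ gives $Z\le ss^T$, and hence $\|V^Ts\|\ge\sigma$.

The non-zero vector $u=\max_j(Z_j/s_j)$ lies in $K$ and satisfies

$$s_i\ge u_i\ge Z_{ii}/s_i\ge2\sqrt{Z_{ii}}-s_i\ge s_i-6/Q .$$

Thus $\|u\|\le1+3\sqrt m/Q$ and $\|V^Tu\|\ge\sigma-6\sqrt m\,\|V\|/Q$. Since $\sigma\le\|V\|$, it follows that $\|V^Tu\|/\|u\|\ge\sigma-\varepsilon\|V\|$. Find $w\ge0$ with $Cw=u$ by linear programming, and set $h=V^Tu/\|u\|^2$. The bound follows from (5) and (10). □

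For the converse, fix a rational feature map $C_0$ with cone $K_0$ and consider its block diagonal copies $C=I_N\otimes C_0$. If $K_0$ is max-closed, so is $K_0^N$, and Theorem 11 applies. If it is not, Theorem 10 lets us encode a binary choice in each block.

**Lemma 12.** *Suppose that $K_0$ is not max-closed. Then there are distinct unit vectors $a,b\in K_0$ with the following property. For all $\eta,\Lambda>0$, there is a symmetric matrix $G$ with off-diagonal elements at least $2$ such that $a^TGa=b^TGb=0$ and*

$$v^TGv\le\eta-\Lambda\operatorname{dist}(v,\{a,b\})^2\qquad\text{for all unit }v\in K_0 . \tag{11}$$

*Proof.* By Theorem 10, some positive three-column matrix $V_0$ has several best approximations. Let $S=V_0V_0^T$ and $\lambda=\sigma(C_0,V_0)^2$. The compact set $E$ of unit vectors $v\in K_0$ with $v^TSv=\lambda$ has more than one point.

Choose $a,b\in E$ minimizing $c=a^Tb$, so that $0\le c<1$. For $v\in E$, both $a^Tv$ and $b^Tv$ lie in $[c,1]$. Hence $|(a-b)^Tv|\le1-c$, with equality exactly at $a$ and $b$. Set

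$$G=t_1\big((a-b)(a-b)^T-(1-c)^2I\big)+t_2\,(S-\lambda I).$$

This form vanishes at $a$ and $b$. By compactness, (11) holds strictly on $E$ when $t_1$ is large and $t_2=0$. The second summand is negative at all unit vectors of $K_0$ outside $E$. By compactness again, (11) holds everywhere for all sufficiently large $t_2$. Since $S$ is positive, large $t_2$ also gives the bound on the off-diagonal elements. □

**Theorem 13.** *For every fixed $C_0$ whose cone is not max-closed, there is a $\delta>0$ such that approximating $\sigma(I_N\otimes C_0,V)$ within a factor $1+\delta$, given $N$ and a positive matrix $V$, is NP-hard. Minimizing $F$ on these instances is strongly NP-hard.*

*Proof.* Let $\chi$ denote the largest fraction of edges in a cut of a given 3-regular graph. There is a constant $\delta_0>0$ such that estimating $\chi$ with additive error $\delta_0$ is NP-hard [3]. With $a,b$ from Lemma 12 and $c=a^Tb$, set

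$$\eta=\frac{(1-c)^2\delta_0}{8},\qquad \tau=\frac8\eta,\qquad\kappa=2+2\tau,\qquad\Lambda=\frac{\kappa^2}\eta,\qquad f=\frac{a+b}{1+c}.$$

Note that $f^Ta=f^Tb=1$ and $\|f\|^2\le2$.

Let $G$ be given by the lemma. For large $\omega$, the matrix $G+\omega I-aa^T-bb^T$ is non-negative and diagonally dominant. It is thus a non-negative combination of matrices $e_pe_p^T$ and $(e_p+e_q)(e_p+e_q)^T$, and equals $BB^T$ for some $B\ge0$. All these choices depend only on $C_0$.

Consider a 3-regular graph with $N$ vertices and adjacency matrix $A$. Let the $N\times3N$ zero-one matrices $P_1,P_2$ record the first and second vertices of its ordered adjacent pairs, and let $J$ be the $N\times N$ matrix of ones. Define

$$V=\Big[\ \tfrac1{\sqrt3}\,(P_1\otimes a+P_2\otimes b)\qquad \tfrac{\sqrt\tau}N\,J\otimes f\qquad I_N\otimes B\ \Big]. \tag{12}$$

Since $P_1P_1^T=P_2P_2^T=3I$ and $P_1P_2^T=A$, we have $VV^T=\omega I+I_N\otimes G+\Phi$, where

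$$\Phi=\tfrac13A\otimes(ab^T+ba^T)+\tfrac\tau N\,J\otimes ff^T$$

has spectral norm at most $\kappa$. We claim that

$$0\le\sigma^2-\big(\omega+\tau+2c+(1-c)^2\chi\big)\le3\eta . \tag{13}$$

Write $u=(u_1,\dots,u_N)\in K_0^N$ with $\|u\|^2=N$, and let "av" denote the average over vertices or over ordered adjacent pairs. With $\beta(v,v')=v^T(ab^T+ba^T)v'$,

$$\tfrac1N\,u^T\Phi u=\operatorname{av}\beta(u_i,u_j)+\tau\,(\operatorname{av}f^Tu_i)^2 .$$

Here $\beta(a,a)=\beta(b,b)=2c$ and $\beta(a,b)=2c+(1-c)^2\le 2$. Choosing $u_i\in\{a,b\}$ according to a maximum cut proves the lower bound in (13).

For the upper bound, write $u_i=r_iv_i$ with $r_i\geq 0$ and unit vectors $v_i\in K_0$. Let $\tilde v_i$ be a nearest point to $v_i$ in $\{a,b\}$, and set $\tilde u_i=r_i\tilde v_i$ and $D^2=\operatorname{av}\|u_i-\tilde u_i\|^2$. By (11),

$$\tfrac1N\|V^Tu\|^2-\omega-\tfrac1N\tilde u^T\Phi\tilde u\le2\kappa D+\eta-\Lambda D^2\le2\eta .$$

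Next, let $s^2=\operatorname{av}(r_i-1)^2$. As $\operatorname{av}r_i^2=1$, we have

$$(\operatorname{av}r_i)^2\le\operatorname{av}r_i=1-\tfrac12s^2 .$$

Regularity and the Cauchy–Schwarz inequality give $\operatorname{av}|r_ir_j-1|\le2s$. Since the $\tilde v_i$ define a cut,

$$\tfrac1N\tilde u^T\Phi\tilde u\le2c+(1-c)^2\chi+\tau+\big(4s-\tfrac12\tau s^2\big).$$

The last bracket is at most $8/\tau=\eta$. This proves (13).

To make $V$ rational and positive, replace the fixed arrays $a/\sqrt3$, $b/\sqrt3$, $\sqrt\tau f$, and $B$ in (12) by nearby non-negative rational arrays, and add a small fixed positive rational multiple of $1/N$ to every element. The change in spectral norm can be made arbitrarily small, uniformly in the graph. Now $\sigma$ is 1-Lipschitz in this norm and is uniformly bounded by (13). We can therefore ensure that $\sigma^2$ changes by at most $\eta$.

An estimate of $\sigma^2$ with additive error $4\eta$ then determines $\chi$ up to $8\eta/(1-c)^2=\delta_0$. Since $\sigma$ is bounded, a sufficiently small constant relative error achieves this. Finally, the numerators and denominators in $V$ are $O(N)$, so (10) gives strong NP-hardness. □

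When the feature map is part of the input, the gap can be amplified by tensor powers, as is done for operator norms in [4].

**Corollary 14.** *It is NP-hard to approximate $\sigma(C,V)$ within any constant factor, even when $V$ is positive and all elements of $C$ are zero or one.*

*Proof.* The cone of $C\otimes C'$ consists of the matrices $U=CYC'^T$ with $Y\ge0$. For $V'\ge0$, the columns of $UV'$ lie in the cone of $C$, while the rows of $U$ lie in the cone of $C'$. Hence

$$\|V^TUV'\|\le\sigma(C,V)\,\|UV'\|\le\sigma(C,V)\,\sigma(C',V')\,\|U\| .$$

Equality holds for the outer product of two maximizers. Thus $\sigma$ is multiplicative under tensor products. Apply Theorem 13 to the feature map (4) and take a sufficiently high fixed tensor power. □

## 6. DISCUSSION

Theorem 10 determines when the consistency result of [15] becomes a guarantee of optimality in rank one. By [15, Theorems 6 and 7], the regularized updates do not increase $F$, their fixed points are the stationary points, and the limit of a convergent run is stationary. Under (d), every convergent run on positive data which starts at a cost below $F(0,0)$ therefore ends at a global minimizer. If (d) fails, $n\geq 3$, and one of the conditions (9) holds, then for some positive data the updates have a fixed point which is a local but not a global minimizer.

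At inner dimension two, no choice of $C_0$ is tractable unless P = NP. Indeed, let $g$ be a column of $C_0$. The orthogonal projection $I_N\otimes gg^T/\|g\|^2$ is non-negative and fixes the data $V\otimes g$. It maps every admissible product $(I_N\otimes C_0)WH$ to an admissible product $(W'H)\otimes g$ with $W'\geq 0$. The problem thus contains classical rank-two NMF, which is NP-hard [19].

Some cases remain undecided. We do not know whether (d) is necessary when $n=2$, or when all three conditions in (9) fail. Weights with zero elements are not covered. Finally, Theorem 11 takes max-closedness as a promise, and we have not determined the complexity of testing it from an arbitrary list of generators.
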